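\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{\beta_-}
\newcommand{\bu}{\beta_+}
\newcommand{\Qc}{Q_{\mathrm{cvx}}}
\newcommand{\Qq}{Q_{\mathrm{quad}}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Quadratic Clients Are Not the Worst Case: The Sharp Tolerance of Distributed Federated Learning with Long Periods of Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed federated learning (DFL), several servers alternate between $T_C$ gradient steps on their clients and $T_S$ consensus steps among themselves. The existing guarantee bounds the limiting error only if the step size $\gamma$ and the smoothness $L$ satisfy $\tau:=\gamma T_CL<1$. We determine how far it extends to longer periods of training. For every doubly stochastic network and every $\gamma\le1/L$, we prove an upper bound on the error and construct two-dimensional clients that match it as the strong convexity $\mu$ tends to zero. The worst-case error is of order $\theta\sqrt{\gamma T_C/(\mu\delta)}$. Here $\theta$ measures the client gradients at the optimum, and $\delta$ is essentially the spectral gap that the network would have if each server had an extra self-weight $2/\ln\tau$. For long periods and small $\delta$, the leading constants agree as well. For quadratic clients the extra self-weight is a constant instead. Consequently, already with two servers, general convex clients can be worse than all quadratic clients by a factor of order $\sqrt{\ln\tau}$, and no network allows a larger factor.
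\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{F}{ederated} learning saves communication by letting clients train for a long time between aggregations. Bhattacharyya and Kalaimani \cite{BK} carry this idea to a network of $M$ servers, each with its own $N$ clients. In their DFL algorithm, a period of $T_C$ client iterations is followed by a period of $T_S$ consensus iterations with a doubly stochastic, possibly non-symmetric, matrix. For $\mu$-strongly convex and $L$-smooth risks with gradients bounded by $\theta$, they show that every server ends within a tolerance of the ideal model.

Their theorem requires $\tau=\gamma T_CL<1$, so an entire period of training may move no further than one ordinary gradient step. Their tolerance is also at least $\tau\theta/\mu$. At the end of the admissible range it is therefore no better than the error $\theta/\mu$ of clients that never communicate. This leads us to ask for the best possible tolerance when $\tau\ge1$.

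Convergence to some limit is not the obstacle, since contraction arguments give it for any number of local steps \cite{Mal,LM}. The difficulty is to locate the limit. The bound of \cite{Mal}, for one server, is of order $\theta/\mu$. The finer analyses of networks with local updates \cite{Kol} and of sequential training \cite{LL} need $\tau=O(1)$, and the bias expansions of \cite{VMD} are for small steps. Long periods are best understood for one server and quadratic clients \cite{CK,Pat}. With full aggregation, Wang \cite{Wang} recently obtained a sharp trade-off between bias and conditioning, and extended its proximal version beyond quadratics. Non-quadratic risks are known to add bias in the presence of gradient noise \cite{GYM}. To our knowledge, neither a sharp long-period bound for general convex clients on a network, nor an unbounded gap to quadratics in this noiseless problem, was known.

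Our approach is to measure how much squared distance to the ideal model a client must lose in order to travel a distance $\Delta$ in one period. A quadratic client loses a constant multiple of $\Delta^2$. We show that a convex client loses at least about $2\Delta^2/\ln\tau$, and that it may lose no more. The first statement adapts the familiar time-weighted potential for gradient descent \cite{BG}. The second is a quantitative, smooth version of the mechanism in Baillon's example \cite{Bai}, where a gradient flow turns around a point while hardly approaching it. We realize it with smoothed maxima of linear functions, a standard source of hard instances \cite{Dro}.

The contributions of this paper are the following.
\begin{itemize}
\item We bound the tolerance for every period length and every $\gamma\le1/L$. The bound grows with $L$ at most as $\sqrt{\ln\tau}$, and holds for all $\mu$ (Theorem~\ref{thm:up}).
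\item We prove a matching lower bound on every network for ill-conditioned problems. We also determine the worst case over quadratic clients (Theorem~\ref{thm:main}).
\item We show that the two worst cases differ by a factor of order $\sqrt{\ln\tau}$ on networks admitted by \cite{BK}, including a ring whose weights are all at least $1/4$. For sequential federated learning we obtain the worst-case error with its exact leading constant (Section~\ref{sec:ex}).
\end{itemize}

\noindent\textit{Notations:} A prime denotes transposition, and $\nrm{\cdot}$ is the Euclidean or spectral norm. The all-ones vector is $\one$, and $J=\frac1M\one\one'$. For a quantity $a^{ij}$ attached to client $j$ of server $i$, we write $\avg a=\frac1{MN}\sum_{i,j}a^{ij}$. Client superscripts are dropped when possible.

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:res} recalls the algorithm, develops the lemmas and proves the two theorems. Section~\ref{sec:ex} evaluates them on specific networks, and Section~\ref{sec:con} concludes.

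\section{Problem Formulation}\label{sec:prob}
\subsection{System Model}
There are $M$ servers with $N$ clients each. One consensus iteration applies a non-negative matrix $A$, so one consensus period applies $P:=A^{T_S}$.
\begin{assumption}\label{as:net}
$P$ is doubly stochastic and irreducible.
\end{assumption}
This covers every network in \cite{BK}, where the graph is connected and the edge weights and self-weights are positive. That work measures the network by $\sigma_A=\nrm{P-J}$. We need a one-parameter refinement. For $\beta\ge0$, let
\begin{equation}\label{eq:delta}
\delta(\beta):=\min_{0\ne\xi\perp\one}\frac{\nrm{\xi}^2-\nrm{P\xi}^2+\beta\nrm{\xi-P\xi}^2}{\nrm{\xi}^2},
\end{equation}
with $\delta=\infty$ if $M=1$. For $M\ge2$ and $\beta<1$, expanding the square gives
\[
(1-\beta)\,\delta(\beta)=1-\nrm{\beta I+(1-\beta)P-J}^2 .
\]
Thus $\delta(0)=1-\sigma_A^2$, and $\beta$ acts as an extra self-weight. Since $\nrm P\le1$, the function $\delta(\beta)$ is non-decreasing and $\delta(\beta)/\beta$ is non-increasing. Irreducibility gives $\delta(\beta)>0$ for $\beta>0$.

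A lower-order term will involve a mixing time. Let $t_P$ be the least $k$ such that some convex combination of $P,\dots,P^k$ has all entries at least $1/(2M)$. It is finite because the Ces\`aro means of the powers of $P$ tend to $J$. If $\sigma_A<1$, then $t_P\le\lceil\ln(2M)/(1-\sigma_A)\rceil$.

\subsection{Distributed Federated Learning with Long Periods}
Client $j$ of server $i$ has a risk $f^{ij}:\R^d\to\R$. The ideal model $w^*$ minimizes $\avg f$. Put $g^{ij}=\nabla f^{ij}(w^*)$, so that $\avg g=0$, and let $\theta_{\max}=\max_{i,j}\nrm{g^{ij}}$.
\begin{assumption}\label{as:f}
Each $f^{ij}$ is $\mu$-strongly convex and $L$-smooth, and $\avg\nrm g^2\le\theta^2$.
\end{assumption}
In \cite{BK} the gradients are bounded by $\theta$ everywhere. No strongly convex function on $\R^d$ has this property (see, e.g., \cite{LM}). We therefore follow the usual practice \cite{Kol,Pat} and impose the bound at $w^*$ only. The choice matters for our lower bound, whose clients have much larger gradients at the start of a period.

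We abbreviate
\[
T=T_C,\qquad \eta=\gamma T,\qquad \tau=\eta L,\qquad q=1/(\gamma L).
\]
\begin{assumption}\label{as:step}
$T\ge2$, $\gamma\le1/L$ and $\tau\ge1$.
\end{assumption}
In particular, $q\ge1$ and $T/q=\tau$. If $\tau<1$, our upper bound still applies after increasing $L$ to $1/\eta$, but we do not claim that it is sharp there. The two self-weights that will appear are
\[
\bl:=\frac{2}{6+\ln\tau},\qquad \bu:=\frac{2}{\ln(1+\tau)} .
\]
Assumptions \ref{as:net}--\ref{as:step} are in force throughout. We translate so that $w^*=0$ and $f^{ij}(0)=0$.

\section{Results}\label{sec:res}
\subsection{Algorithm}
We study the DFL algorithm of \cite{BK} unchanged. In epoch $p$, each client of server $i$ starts from $x^{ij}_0=w^i_p$ and computes
\begin{equation}\label{eq:gd}
x^{ij}_{t+1}=x^{ij}_t-\gamma\nabla f^{ij}(x^{ij}_t),\qquad 0\le t<T .
\end{equation}
Aggregation and consensus then give $w^i_{p+1}=\sum_kP_{ik}\frac1N\sum_lx^{kl}_T$. We call any array $(x^{ij}_t)$ \emph{periodic} if
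\begin{equation}\label{eq:per}
x_0^{ij}=\sum_{k=1}^MP_{ik}\frac1N\sum_{l=1}^Nx^{kl}_T\qquad\text{for all }i,j .
\end{equation}
The \emph{tolerance} of an instance is $\epsilon:=\max_i\lim_{p\to\infty}\nrm{w^i_p-w^*}$.

\subsection{Intermediate Results}
We begin by showing that the limit exists, and that the worst server is close to the root-mean-square error.

\begin{lemma}\label{lem:lim}
The epoch map is a $(1-\gamma\mu)^T$-contraction in the norm $\max_i\nrm{w^i}$. Let $(x_t^{ij})$ be the periodic array generated by its fixed point, and let $R_t^2=\avg\nrm{x_t}^2$. Then, for $0\le t\le T$,
\begin{gather}
R_t\le\theta/\mu,\qquad R_t^2\ge R_T^2-\eta\theta^2/\mu,\label{eq:R}\\
\epsilon\le R_T+2t_P\,\eta\,\theta_{\max}.\label{eq:max}
\end{gather}
\end{lemma}
\begin{proof}
For $\gamma\le1/L$, a gradient step is a $(1-\gamma\mu)$-contraction \cite[eq.~(28)]{LM}. Averaging does not expand the stated norm, so the first claim follows. Comparing with a step from the origin gives
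\begin{equation}\label{eq:step}
\nrm{x_{t+1}}\le(1-\gamma\mu)\nrm{x_t}+\gamma\nrm g .
\end{equation}
By convexity of the square, $R_{t+1}^2\le(1-\gamma\mu)R_t^2+\gamma\theta^2/\mu$. This implies the second part of \eqref{eq:R}. It also implies $R_t^2-\theta^2/\mu^2\le(1-\gamma\mu)^t(R_0^2-\theta^2/\mu^2)$. Since \eqref{eq:per} gives $R_0\le R_T$, the case $t=T$ forces $R_0\le\theta/\mu$, and the first part follows.

Let $u_i=\nrm{x_0^{ij}}$, with mean $\bar u\le R_0\le R_T$. By \eqref{eq:per} and \eqref{eq:step}, $u\le Pu+\eta\theta_{\max}\one$ entrywise. Iterating gives $u\le Bu+t_P\eta\theta_{\max}\one$, where $B$ is the convex combination that defines $t_P$. As $2B-J$ is stochastic, $\max u\le\frac12\bar u+\frac12\max u+t_P\eta\theta_{\max}$. This proves \eqref{eq:max}.
\end{proof}

Both the upper and the lower bound are organized around one quantity attached to each client:
\[
\Psi_\beta:=\tfrac12\nrm{x_T}^2-\tfrac12\nrm{x_0}^2+\eta\ip g{x_T}+\tfrac\beta2\nrm{x_0-x_T}^2 .
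\]
The consensus period bounds its average from below.

\begin{lemma}\label{lem:net}
For every periodic array and every $\beta>0$,
\[
\avg\Psi_\beta\ge-\frac{\eta^2\theta^2}{2\min\{1,\delta(\beta)\}} .
\]
\end{lemma}
\begin{proof}
Let $z_i=\frac1N\sum_jx_T^{ij}$, with mean $\bar z$. Put $V_1=\avg\nrm{x_T^{ij}-z_i}^2$, $V_2=\avg\nrm{z_i-\bar z}^2$ and $V=V_1+V_2$. The numerator of \eqref{eq:delta} is unchanged when a constant vector is added to $\xi$. Applying \eqref{eq:delta} to each coordinate of $z$ therefore gives
\[
\avg\big[\nrm{x_T}^2-\nrm{x_0}^2+\beta\nrm{x_0-x_T}^2\big]\ge(1+\beta)V_1+\delta(\beta)V_2 .
\]
Also $\avg\ip g{x_T}=\avg\ip g{x_T-\bar z}\ge-\theta\sqrt V$. Hence $\avg\Psi_\beta\ge\frac12\min\{1,\delta(\beta)\}V-\eta\theta\sqrt V$. Minimizing over $V$ completes the proof.
\end{proof}

The training period bounds $\Psi_\beta$ from above, provided that $\beta$ is small enough. The next lemma is where the logarithm enters.

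\begin{lemma}\label{lem:cvx}
Every trajectory of \eqref{eq:gd} satisfies
\[
\Psi_{\bl}\le-\frac{\eta\mu}2\nrm{x_T}^2+\frac\gamma2\sum_{t<T}\Big(\frac{\nrm{g+\mu x_t}^2}{L}-\mu\nrm{x_t}^2\Big).
\]
\end{lemma}
\begin{proof}
Write $v_t=\nabla f(x_t)$. A convex $L$-smooth function $h$ obeys \cite[Thm.~2.1.5]{Nes}
\begin{equation}\label{eq:co}
h(y)\ge h(x)+\ip{\nabla h(x)}{y-x}+\frac{\nrm{\nabla h(y)-\nabla h(x)}^2}{2L}.
\end{equation}
Taking $h=f-\ip g\cdot-\frac\mu2\nrm\cdot^2$, $x=x_t$ and $y=0$, we get
\begin{equation}\label{eq:a}
\ip{v_t}{x_t}\ge f(x_t)+\frac\mu2\nrm{x_t}^2+\frac{\nrm{v_t-g-\mu x_t}^2}{2L}.
\end{equation}
Taking $h=f$, $x=x_{t+1}$ and $y=x_t$, and using $1/L\ge\gamma$, we get
\[
f(x_t)-f(x_{t+1})\ge\tfrac\gamma2\big(\nrm{v_t}^2+\nrm{v_{t+1}}^2\big).
\]
Multiply this by $t+1$ and sum over $t<T$. Since $f(x_T)\ge\ip g{x_T}+\frac\mu2\nrm{x_T}^2$, we obtain
\begin{equation}\label{eq:b}
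\begin{split}
\gamma\sum_{t<T}f(x_t)\ge{}&\eta\ip g{x_T}+\frac{\eta\mu}2\nrm{x_T}^2\\
&+\gamma^2\sum_{t<T}(t+\tfrac12)\nrm{v_t}^2 .
\end{split}
\end{equation}
Expanding $\nrm{x_t-\gamma v_t}^2$ and summing gives the identity
\begin{equation}\label{eq:id}
\frac{\nrm{x_T}^2-\nrm{x_0}^2}2=\sum_{t<T}\Big(\frac{\gamma^2}2\nrm{v_t}^2-\gamma\ip{v_t}{x_t}\Big).
\end{equation}
Insert \eqref{eq:a} and \eqref{eq:b} into \eqref{eq:id}, and use $\nrm{v_t-g-\mu x_t}^2\ge\frac12\nrm{v_t}^2-\nrm{g+\mu x_t}^2$. This shows that the right side of the lemma is at least
\[
\Psi_0+\gamma^2\sum_{t<T}(t+q/4)\nrm{v_t}^2 .
\]
Since $x_0-x_T=\gamma\sum_{t<T}v_t$, the Cauchy--Schwarz inequality bounds the last term below by $\nrm{x_0-x_T}^2/S$, where
\[
S=\sum_{t<T}\frac1{t+q/4}\le\frac4q+\ln(1+4\tau)\le6+\ln\tau .\qedhere
\]
\end{proof}

Without the weights $t$ supplied by \eqref{eq:b}, the same argument gives only $\beta=1/(2\tau)$. For quadratic clients, on the other hand, $\beta$ can be a constant.

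\begin{lemma}\label{lem:quad}
If $f$ is quadratic, every trajectory of \eqref{eq:gd} satisfies $\Psi_{1/2}\le-(\eta\mu-\eta^2\mu^2)\nrm{x_T}^2$.
\end{lemma}
\begin{proof}
In an eigenbasis of the Hessian it suffices to treat one coordinate, of curvature $\lambda\in[\mu,L]$. Put
\[
r=(1-\gamma\lambda)^T,\qquad \bar r=\frac1T\sum_{t<T}(1-\gamma\lambda)^t\in[r,1].
\]
Then $\Delta:=x_0-x_T=\eta\bar rv_0$ and $g+\lambda x_T=rv_0$. So $\eta(g+\lambda x_T)=(1-\chi)\Delta$, where $\chi=1-r/\bar r\in[0,1-r]$. It follows that
\begin{align*}
\Psi_{1/2}&=-\tfrac14\Delta^2-\chi\Delta x_T-\eta\lambda x_T^2\\
&\le-\big(\eta\lambda-(1-r)^2\big)x_T^2 .
\end{align*}
The bracket is increasing in $\lambda$, because for $T\ge2$ its derivative is
\[
\eta\big(1-2(1-r)r^{1-1/T}\big)\ge\eta\big(1-2(1-r)\sqrt r\big)>0.
\]
At $\lambda=\mu$ we have $1-r\le\eta\mu$, which gives the claim.
\end{proof}

We now turn to lower bounds, which we build in $\R^2$. The models will oscillate in the second coordinate, and this motion will hold them at a large distance $U$ from $w^*$ in the first. In the rest of this subsection $\mu\to0$ with all other parameters fixed, and $g$ is a real number that stands for the gradient $(0,g)$.

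A \emph{path for $g$} consists of real numbers $y_0,\dots,y_T$ and $c_0,\dots,c_{T-1}$, independent of $\mu$. Its velocities are $v_t=(y_t-y_{t+1})/\gamma$, and its \emph{cost} is $\gamma\sum_{t<T}c_t$. We call the path \emph{realizable} if the following holds for each fixed $m>0$, with $U=\sqrt{m/\mu}$. For all small $\mu$ there is a convex $(L-\mu)$-smooth function $h_\mu$ on $\R^2$ with $\nabla h_\mu(0)=0$, such that for each fixed $s\in\R$ and each $t<T$,
\begin{equation}\label{eq:real}
\nabla h_\mu(U+s/U,\;y_t)=(c_t/U,\;v_t-g)+O(\mu).
\end{equation}
The following lemma converts a negative average cost into an error.

\begin{lemma}\label{lem:lift}
Let $\avg g=0$ and $\avg g^2\le\theta^2$. Give each client a realizable path for $g^{ij}$. Suppose that $(y_t^{ij})$ is periodic and that the average cost is $-\eta m<0$. Then the risks
\[
f^{ij}(x)=\tfrac\mu2\nrm x^2+\ip{(0,g^{ij})}x+h^{ij}_\mu(x)
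\]
satisfy Assumption~\ref{as:f} with $w^*=0$, and $\mu\epsilon^2\to m$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, we choose a periodic array $(s_t^{ij})$ with $s_{t+1}=s_t-\gamma(m+c_t)$. This amounts to solving $(I-P)s_0=-Pe$ for $s_0\in\R^M$, where $e_i=\frac\gamma N\sum_j\sum_{t<T}(m+c_t^{ij})$. By the definition of $m$, $e\perp\one$. By Assumption~\ref{as:net}, the range of $I-P$ is $\one^\perp$. So a solution exists, and it does not depend on $\mu$.

The array $\hat x_t=(U+s_t/U,\,y_t)$ is periodic, and $\mu\hat x_t=(m/U,0)+O(\mu)$. Thus \eqref{eq:real} gives
\[
\hat x_t-\gamma\nabla f(\hat x_t)=\hat x_{t+1}+O(\mu).
\]
Gradient steps are non-expansive, so the epoch map moves $\hat x_0$ by $O(\mu)$. Its contraction factor is at most $1-\gamma\mu$, so its fixed point is within $O(1)$ of $\hat x_0$. Hence $\epsilon=U+O(1)$.
\end{proof}

It remains to find cheap paths with prescribed endpoints. Below, $\Delta=y_0-y_T$, and $\Psi_\beta$ is evaluated at the scalars $g,y_0,y_T$. The next lemma is our main construction. Its velocities decay as $1/t$, as the Cauchy--Schwarz step in Lemma~\ref{lem:cvx} suggests.

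\begin{lemma}\label{lem:hard}
For all real $g$ and $y_0\ne y_T$, there is a realizable path with these endpoints whose cost is at most
\[
\Psi_{\bu}+\tfrac54\eta^2g^2-Kg\Delta ,
\]
where $K>0$ depends only on $\gamma$, $T$ and $L$.
\end{lemma}
\begin{proof}
By reflecting the second coordinate we may assume $\Delta>0$.

\emph{The path.} Let $H=\sum_{t<T}(t+q)^{-1}\ge\ln(1+\tau)$. For $0\le t\le T$, put
\[
v_t=\frac{\Delta}{\gamma H(t+q)},\quad y_t=y_0-\gamma\sum_{k<t}v_k,\quad \zeta_t=y_t-\frac{v_t-g}L .
\]
This path ends at the prescribed $y_T$. From $v_t-v_{t+1}=v_t/(t+1+q)$, $1/L=\gamma q$ and $q\ge1$, we have
\begin{equation}\label{eq:zeta}
0<\zeta_t-\zeta_{t+1}=\gamma v_t\frac{t+1}{t+1+q}\le\gamma v_{t+1}.
\end{equation}
Define $G$ on $[\zeta_T,\zeta_0]$ by setting $G(\zeta_T)=g\zeta_T+\eta g^2/4$ and letting its derivative interpolate the points $(\zeta_t,v_t)$ linearly. Both $\zeta_t$ and $v_t$ decrease strictly, so $G$ is strictly convex. Set
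\[
c_t=G(\zeta_t)-v_t\zeta_t .
\]

\emph{Realizability.} Let $\varphi(\zeta)=G(\zeta)-g\zeta$. Its tangent at $\zeta_k$ is $\ell_k(\zeta)=c_k+(v_k-g)\zeta$. By strict convexity and \eqref{eq:zeta},
\[
\varphi(\zeta_t)-\varphi(\zeta_{t+1})>(v_{t+1}-g)(\zeta_t-\zeta_{t+1})\ge-\gamma g^2/4 .
\]
The last step is clear if $v_{t+1}\ge g$, and otherwise follows from $v_{t+1}(g-v_{t+1})\le g^2/4$. Since $\varphi(\zeta_T)=\eta g^2/4$, we get $\varphi(\zeta_t)>0$ for $t<T$. Therefore
\begin{equation}\label{eq:top}
\ell_t(\zeta_t)>\max\{0,\ell_k(\zeta_t)\}\qquad(t,k<T,\ k\ne t).
\end{equation}
Let $b_t=(c_t/U,\,v_t-g)$, let $C$ be the convex hull of $0,b_0,\dots,b_{T-1}$, and put
\[
h_\mu(x)=\max_{b\in C}\Big\{\ip bx-\frac{\nrm b^2}{2(L-\mu)}\Big\}.
\]
This function is convex, and its gradient is the projection of $(L-\mu)x$ onto $C$. So it is $(L-\mu)$-smooth, and $\nabla h_\mu(0)=0$. Moreover, $\nabla h_\mu(x)=b_t$ exactly when $b_t$ maximizes $\ip b{x-b_t/(L-\mu)}$ over $b\in C$. For $x=(U+s/U,y_t)$, this linear function vanishes at $b=0$, and at $b=b_k$ it tends to $\ell_k(\zeta_t)$ as $\mu\to0$. By \eqref{eq:top}, $\nabla h_\mu(x)=b_t$ for all small $\mu$. This proves \eqref{eq:real}.

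\emph{The cost.} By convexity, \eqref{eq:zeta} and $q\ge1$,
\[
(t+1)\big(G(\zeta_t)-G(\zeta_{t+1})\big)\le\frac{(t+1)^2}{t+2}\gamma v_t^2\le(t+\tfrac12)\gamma v_t^2 .
\]
Summing over $t<T$ gives
\[
\gamma\sum_{t<T}G(\zeta_t)\le\eta G(\zeta_T)+\gamma^2\sum_{t<T}(t+\tfrac12)v_t^2 .
\]
The identity \eqref{eq:id}, applied to $y_t$, gives
\[
-\gamma\sum_{t<T}v_t\zeta_t=\frac{y_T^2-y_0^2}2+\gamma^2\sum_{t<T}(q-\tfrac12)v_t^2-\frac{g\Delta}L .
\]
The left sides of these two displays add up to the cost. On the right,
\begin{gather*}
\gamma^2\sum_{t<T}(t+q)v_t^2=\frac{\Delta^2}H\le\frac{\bu}2\Delta^2,\\
\eta G(\zeta_T)=\eta gy_T+\Big(\frac14+\frac1\tau\Big)\eta^2g^2-\frac{T\,g\Delta}{LH(T+q)} .
\end{gather*}
As $\tau\ge1$, the claim holds with $K=\frac1L\big(1+\frac T{H(T+q)}\big)$.
\end{proof}

The last lemma is the counterpart for quadratic clients.

\begin{lemma}\label{lem:hardq}
Let $r=(1-1/T)^T\in[1/4,1/e]$. For all real $g,y_0,y_T$, there is a path with these endpoints that is realizable by quadratics $h_\mu$ and has cost
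\begin{equation}\label{eq:qcost}
\Psi_0+\Big(\frac1{1-r}-\frac12\Big)\Delta^2+\eta^2g^2-\frac{\eta g\Delta}{1-r}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\omega=y_0+\eta g-\Delta/(1-r)$. Generate the path from $y_0$ by $v_t=g+(y_t-\omega)/\eta$, and set $c_t=-\omega(v_t-g)$. Then $v_{t+1}=(1-1/T)v_t$, so $\gamma\sum_{t<T}v_t=\eta(1-r)v_0=\Delta$, as required. The quadratic
\[
h_\mu(u,y)=\frac{1/\eta-\mu}{2(1+\omega^2/U^2)}\Big(y-\frac{\omega u}U\Big)^2
\]
is convex and $(1/\eta-\mu)$-smooth for small $\mu$, and $1/\eta\le L$. It satisfies \eqref{eq:real} because $U^{-2}=O(\mu)$. The cost is $-\omega(\Delta-\eta g)$. Expanding it with $-y_0\Delta=\frac12(y_T^2-y_0^2-\Delta^2)$ gives \eqref{eq:qcost}.
\end{proof}

\subsection{Main Result}
Our first theorem extends the guarantee of \cite{BK} to periods of any length.

\begin{theorem}\label{thm:up}
Under Assumptions \ref{as:net}--\ref{as:step}, the DFL algorithm converges linearly from any initial models, and
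\begin{equation}\label{eq:up}
\epsilon\le\theta\sqrt{\frac{\gamma T_C}{\mu}\Big(\frac1{2\delta(\bl)}+3\Big)}+2t_P\,\gamma T_C\,\theta_{\max}.
\end{equation}
If all the risks are quadratic, $\bl$ may be replaced by $1/2$.
\end{theorem}
\begin{proof}
Convergence follows from Lemma~\ref{lem:lim}. On the periodic array of that lemma, \eqref{eq:R} gives $\avg\nrm{g+\mu x_t}^2\le4\theta^2$. Averaging Lemma~\ref{lem:cvx} and using \eqref{eq:R} again, we get
\[
\avg\Psi_{\bl}\le-\eta\mu R_T^2+\Big(\frac12+\frac2\tau\Big)\eta^2\theta^2 .
\]
By Lemma~\ref{lem:net}, the left side is at least $-\eta^2\theta^2\big(\frac1{2\delta(\bl)}+\frac12\big)$. Hence $\mu R_T^2\le\eta\theta^2\big(\frac1{2\delta(\bl)}+3\big)$, and \eqref{eq:max} yields \eqref{eq:up}. For quadratics, Lemma~\ref{lem:quad} and $R_T\le\theta/\mu$ give $\avg\Psi_{1/2}\le-\eta\mu R_T^2+\eta^2\theta^2$, and we conclude in the same way.
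\end{proof}

The second theorem shows that the coefficient of $\mu^{-1/2}$ in \eqref{eq:up} is essentially the best possible on every network. Let $\Qc$ be the supremum of
\[
\frac{\mu\,\epsilon^2}{\gamma T_C\,\theta^2}
\]
over all dimensions and all clients satisfying Assumption~\ref{as:f}. Let $\Qq$ be the same supremum over quadratic clients.

\begin{theorem}\label{thm:main}
Fix $P,N,\gamma,T_C,L$ satisfying Assumptions \ref{as:net} and \ref{as:step}. As $\mu\to0$, all limit points of $\Qc$ and $\Qq$ satisfy
\begin{align}
\frac1{2\delta(\bu)}-\frac54&\le\Qc\le\frac1{2\delta(\bl)}+3,\label{eq:mc}\\
\frac1{2\delta(3)}-1&\le\Qq\le\frac1{2\delta(1/2)}+3.\label{eq:mq}
\end{align}
If $N\ge2$, they are also at least $1/48$. In that case, up to universal constant factors,
\begin{equation}\label{eq:order}
\Qc\asymp1+\frac1{\delta(1/\ln(1+\tau))},\qquad\Qq\asymp1+\frac1{\delta(1)} .
\end{equation}
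All the lower bounds hold already in dimension $d=2$.
\end{theorem}
\begin{proof}
Since $\theta_{\max}\le\sqrt{MN}\,\theta$, the last term of \eqref{eq:up} stays bounded as $\mu\to0$. This gives both upper bounds.

The lower bounds in \eqref{eq:mc} and \eqref{eq:mq} need proof only when they are positive, so let $M\ge2$. Fix $\beta>0$. Take $\xi\perp\one$ with $\nrm\xi^2=M$ such that $(I-P)\xi$ has no zero entry, and let $\delta_\xi$ be its quotient in \eqref{eq:delta}. Each row of $I-P$ is a non-zero vector in $\one^\perp$. Such $\xi$ are therefore dense in that sphere, and $\delta_\xi$ can be made arbitrarily close to $\delta(\beta)$. Set
\[
g^{ij}=\theta\xi_i,\qquad y_T^{ij}=-\frac{\eta\theta}{\delta_\xi}\xi_i,\qquad y_0^{ij}=-\frac{\eta\theta}{\delta_\xi}(P\xi)_i .
\]
Then $\avg g=0$, $\avg g^2=\theta^2$, relation \eqref{eq:per} holds, and every $\Delta^{ij}$ is non-zero. Substitution gives
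\[
\avg\Psi_\beta=-\frac{\eta^2\theta^2}{2\delta_\xi},\qquad \avg(g\Delta)=\frac{\eta\theta^2\,\xi'(I-P)\xi}{M\delta_\xi}\ge0 .
\]
With $\beta=\bu$, Lemma~\ref{lem:hard} provides paths of average cost at most $-\eta^2\theta^2\big(\frac1{2\delta_\xi}-\frac54\big)$. Lemma~\ref{lem:lift} then gives $\liminf\Qc\ge\frac1{2\delta_\xi}-\frac54$, which proves \eqref{eq:mc}. With $\beta=3$, Lemma~\ref{lem:hardq} proves \eqref{eq:mq} in the same way, because $\frac1{1-r}-\frac12\le\frac32$.

If $N\ge2$, choose numbers $g^{ij}$ that sum to zero within each server and have $\avg g^2=\theta^2$. Put $y_0=0$ and $y_T=-(1-r/2)\eta g$, which satisfies \eqref{eq:per}. The cost \eqref{eq:qcost} equals
\[
-\frac{r^2}{4(1-r)}\eta^2g^2\le-\frac{\eta^2g^2}{48}.
\]
Lemma~\ref{lem:lift} gives the bound $1/48$. Finally, \eqref{eq:order} follows from the monotonicity of $\delta(\beta)$ and $\delta(\beta)/\beta$, since $1\le\bu/\bl\le10$.
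\end{proof}

The same monotonicity shows that the two main terms of \eqref{eq:mc} differ by a factor of at most $1+6/\ln(1+\tau)$. So \eqref{eq:mc} gives the exact leading constant whenever $\tau\to\infty$ and $\delta(\bu)\to0$. It also shows that, for $N\ge2$, the limiting ratio $\Qc/\Qq$ is $O(\ln(1+\tau))$ on every network.

The logarithm belongs to local gradient descent rather than to the class of risks. Suppose that a client returns instead the proximal point, defined by $x_T=x_0-\eta\nabla f(x_T)$. Then
\[
\Psi_1=-\eta\ip{\nabla f(x_T)-g}{x_T}\le-\eta\mu\nrm{x_T}^2 .
\]
At a fixed point, Lemma~\ref{lem:net} gives $\mu R_T^2\le\eta\theta^2/(2\min\{1,\delta(1)\})$ for all risks satisfying Assumption~\ref{as:f}.

\section{Examples}\label{sec:ex}
In this section $\Qc$ and $\Qq$ denote limit points as $\mu\to0$. For a normal matrix $P$,
\[
\delta(\beta)=\min_{\rho}\big(1-|\rho|^2+\beta|1-\rho|^2\big),
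\]
where $\rho$ ranges over the eigenvalues other than $1$. The last three examples are circulant. There the minimizer in \eqref{eq:delta} can be taken to be a sinusoid, so the hard instances of \eqref{eq:mc} can be chosen to obey the client-wise bound $\theta_{\max}\le\frac32\theta$ as well.

\emph{1) Symmetric positive semidefinite weights.} For $0\le\beta\le3$ and $0\le\rho<1$,
\[
\Big|\frac1{2(1-\rho^2+\beta(1-\rho)^2)}-\frac1{4(1-\rho)}\Big|\le\frac14 .
\]
Hence both $\Qc$ and $\Qq$ equal $\frac1{4(1-\sigma_A)}+O(1)$. On such networks quadratic clients are worst-case up to the additive constant. As $\sigma_A\to1$, the tolerance is asymptotic to
\[
\frac\theta2\sqrt{\frac{\gamma T_C}{\mu(1-\sigma_A)}}\,,
\]
which contains neither $L$ nor the factor $\sqrt M$ of \cite{BK}.

\emph{2) Two servers.} Let $T_S=1$, and let both servers have self-weight $\alpha\in(0,1/2]$. Then $\delta(\beta)=4(1-\alpha)(\alpha+\beta(1-\alpha))$. If $\tau\to\infty$ and $\alpha\ln\tau\to0$, then
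\[
\Qq\le4,\qquad \Qc=\Big(\frac1{16}+o(1)\Big)\ln\tau .
\]
The worst-case tolerances thus differ by a factor of order at least $\sqrt{\ln\tau}$. With $\gamma=1/L$, this is $\sqrt{\ln T_C}$.

\emph{3) A ring with fixed weights.} The gap does not require small weights. Let $a_{i,i+1}=1/2$ and $a_{ii}=a_{i,i-1}=1/4$. One step of this walk has mean $1/4$ and variance $11/16$. As $M\to\infty$ with $T_S$ and $\beta$ fixed, the minimum is attained at frequency $2\pi/M$, and
\[
\frac1{2\delta(\beta)}\sim\frac{2M^2}{\pi^2\,T_S(11+\beta T_S)} .
\]
Therefore, for large $M$,
\[
\Qq\asymp\frac{M^2}{T_S^2},\qquad \Qc\asymp\frac{M^2}{T_S^2}\min\{T_S,\ln(1+\tau)\}.
\]
For quadratic clients the tolerance falls as $1/T_S$. For convex clients it falls only as $1/\sqrt{T_S}$, until $T_S$ reaches the order of $\ln\tau$.

\emph{4) Sequential federated learning.} Let $N=1$ and let $P$ be the cyclic shift. Each model then visits the $M\ge2$ clients in a fixed cyclic order. This matrix is excluded in \cite{BK} but satisfies Assumption~\ref{as:net}. Here $\delta(\beta)=4\beta\sin^2(\pi/M)$, so
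\[
\Qc=\frac{\ln\tau+O(1)}{16\sin^2(\pi/M)},\qquad \Qq\le\frac1{4\sin^2(\pi/M)}+3 .
\]

\section{Conclusion}\label{sec:con}
We have shown that the DFL algorithm does not need the restriction $\gamma<1/(LT_C)$, and we have determined its worst-case tolerance beyond that restriction for ill-conditioned problems on every network. A long period of training acts as a self-weight of order $1/\ln(\gamma T_CL)$ for convex clients, and as a constant self-weight for quadratic ones. An analysis confined to quadratics can therefore underestimate the error by an unbounded factor.

The upper bound holds for every $\mu$, while the lower bounds are proved in the limit $\mu\to0$. It remains to find how small $\mu$ must be for the logarithm to appear, and whether it appears for a fixed common loss such as the logistic one.

\end{document}
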